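# Joint Statistics of Several Conductance Peaks in the Orthogonal–Unitary Crossover of Random-Matrix Quantum Dots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the joint distribution of the positions, widths and Coulomb blockade peak heights of any fixed number of resonances, in the large-matrix limit of the Gaussian model of a quantum dot with partially broken time-reversal symmetry. It holds for every positive transition parameter, at separations comparable to the level spacing, and for any fixed number of correlated channels. The underlying density of levels and wavefunction overlaps is a finite-dimensional integral that reduces to elementary and error functions. For point contacts, we prove that the same peak statistics hold at every bulk energy for non-Gaussian matrices with independent entries and finite moments.

PACS numbers: 73.23.Hk, 05.45.Mt, 24.60.-k

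A chaotic quantum dot attached to its leads by tunnel barriers conducts through isolated resonances. At low temperature each Coulomb blockade peak comes from one level, and its height samples one wavefunction at the contacts [1,2]. When time-reversal symmetry is exact or fully broken, random matrix theory makes the heights independent of one another and of the levels. A weak magnetic field destroys this independence, so the statistics of a sequence of peaks cannot be inferred from those of a single peak.

In this letter we find the joint statistics of any fixed number $n$ of peaks throughout the crossover (Theorems 1 and 2), and prove that they extend beyond Gaussian matrices (Theorem 3). For $n=1$ the eigenvector distribution is due to Sommers and Iida [3] and to Fal'ko and Efetov [4]. Alhassid, Hormuzdiar and Whelan [5] obtained the multichannel width and height distributions; see also [6]. Adam, Brouwer, Sethna and Waintal [7] reduced the problem for $n\ge2$ to the distribution of a matrix of overlaps, which they approximated for strong symmetry breaking or distant levels. Braig, Adam and Brouwer [8] treated two peaks in limiting regimes. They noted that no analytical result was available for nearby levels at intermediate fields, and that regime is included here. The level statistics were found by Mehta and Pandey [9], and Eisley and Zhang [10] recently proved universality of the level gaps in closely related ensembles. In the pure symmetry classes, eigenvector universality is known, with Gaussian limits [11].

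In the thermally broadened regime, the dimensionless height of peak $\mu$ is [2,5]

$$
g_\mu=\frac{2}{\bar\Gamma}\,\frac{\Gamma^l_\mu\Gamma^r_\mu}{\Gamma^l_\mu+\Gamma^r_\mu},\qquad
\Gamma_\mu^{l(r)}=\sum_{c\in l(r)}|\gamma_{c\mu}|^2,\qquad
\gamma_{c\mu}=\sqrt N\,\phi_c^T\psi_\mu . \tag{1}
$$

Here $\psi_\mu\in\mathbb C^N$ is a normalized eigenvector with an independent uniform phase. The real channel vectors $\phi_1,\dots,\phi_\Lambda$ have a fixed correlation matrix $M_{cd}=\phi_c^T\phi_d$, and $\bar\Gamma=\operatorname{Tr}M$.

The Hamiltonian is

$$
H=S+i\alpha A, \tag{2}
$$

with $S$ real symmetric and $A$ real antisymmetric. Apart from these symmetries the entries are independent and centred, and off-diagonal entries have variance $1/N$. In the *Gaussian ensemble* they are Gaussian, and $S_{ii}$ has variance $2/N$. Fix $E\in(-2,2)$ and put $\sigma=(1-E^2/4)^{1/2}$, so that the mean spacing at $E$ is $\Delta=\pi/N\sigma$. We measure the levels by $x_\mu=\pi(E_\mu-E)/\Delta$. As $N\to\infty$ we keep fixed

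$$
\lambda=\frac{\alpha}{\sqrt N\Delta}>0,\qquad t=\pi^2\lambda^2 .
$$

Collect $n$ eigenvectors in $V=(\psi_1,\dots,\psi_n)$. Their orthogonal invariants [12,7] form the symmetric matrix $\rho=V^TV$. We write

$$
\Omega=1-\rho\bar\rho,\qquad \mathcal G=(V,\bar V)^\dagger(V,\bar V)=\begin{pmatrix}1&\bar\rho\\ \rho&1\end{pmatrix},
$$

where a bar on a matrix denotes entrywise conjugation.

The Gaussian ensemble is orthogonally invariant. Given the levels and $\rho$, we therefore have $V=OV_0$, with $O$ Haar orthogonal and $V_0$ supported on $2n$ coordinates. A fixed block of $\sqrt N\,O$ tends to a standard Gaussian matrix. Hence, as in [5,7], the conditional law of the amplitudes tends to the centred Gaussian law $P(d\gamma|\rho)$ with

$$
\mathbb E\,\gamma_{c\mu}\bar\gamma_{d\nu}=M_{cd}\delta_{\mu\nu},\qquad
\mathbb E\,\gamma_{c\mu}\gamma_{d\nu}=M_{cd}\rho_{\mu\nu}. \tag{3}
$$

What remains is the joint law of the levels and $\rho$. Let $R_n^N(x,\rho)$ be the expected density of ordered $n$-tuples of distinct levels at $x_1,\dots,x_n$ with invariants $\rho$. The reference measure is $dx\prod_{\mu\le\nu}d^2\rho_{\mu\nu}$ on $\|\rho\|<1$.

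To state the result, put $x=\operatorname{diag}(x_1,\dots,x_n)$ and $z=x\oplus x$, and let $\operatorname{Van}$ denote the Vandermonde determinant. Consider the matrices

$$
Q=\begin{pmatrix}q&w\\ w^\dagger&q^T\end{pmatrix},\qquad q=q^\dagger,\quad w=-w^T,
$$

with blocks of size $2n$. Those with $Q^2=1$ and $\operatorname{Tr}Q=0$ form one orbit of the compact symplectic group. With $dQ$ the invariant probability measure on this orbit, set

$$
\langle P\rangle=\int dQ\;P(Q)\,e^{\,i\operatorname{Tr}zq-t\operatorname{Tr}ww^\dagger}. \tag{4}
$$

For an $n\times n$ Hermitian matrix $Y$, define

$$
\mathcal Y=\begin{pmatrix}-\bar Y&x\bar\rho-\bar\rho x\\ \rho x-x\rho&Y\end{pmatrix},\qquad
\mathcal M=\begin{pmatrix}\mathcal L&4it\,\rho\otimes w\\ 4it\,\bar\rho\otimes w^\dagger&\mathcal L^T\end{pmatrix},
$$

$$
\mathcal L=\Omega\otimes z-(x-\rho x\bar\rho+Y)\otimes1-4it\,(1\otimes q).
$$

Both $Q$ and $\mathcal M$ have mutually transposed diagonal blocks and antisymmetric off-diagonal blocks. On such matrices, $\operatorname{pf}$ denotes the polynomial square root of the determinant with $\operatorname{pf}1=1$. Lebesgue measure on Hermitian matrices is $dY=\prod dY_{\mu\mu}\prod_{\mu<\nu}d^2Y_{\mu\nu}$.

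**Theorem 1.** *In the Gaussian ensemble at $E=0$, for every $n\ge1$ and $t>0$, $R_n^N$ converges pointwise to*

$$
R_n(x,\rho)=c_n\,\frac{\operatorname{Van}(x)^2\,e^{-2t\operatorname{Tr}(\Omega^{-1}-1)}}{(\det\Omega)^{3n+1/2}}
\int dY\,e^{-\operatorname{Tr}(\mathcal G^{-1}\mathcal Y)^2/16t}\,\langle\operatorname{pf}\mathcal M\rangle, \tag{5}
$$

*where*

$$
c_n=\frac{J_n}{(\pi t)^{n^2}}\Big(\frac{t}{8\pi^3}\Big)^{n/2},\qquad J_n=\prod_{j=1}^n\frac{(2j-1)!}{(2n+2j-1)!}.
$$

*For $x$ in a compact set and large $N$, $R_n^N$ is bounded uniformly in $x$, $\rho$ and $N$. The convergence therefore also holds in $L^1$ on such sets.*

*Proof.* We split off the $n$ eigenvectors and average the remaining determinants by a duality. This strategy is familiar from [3,13], and the duality is that of Brézin and Hikami [14]. Multiply $H$ by $N$. Its eigenvalues are then the $x_\mu$, and its off-diagonal real and imaginary parts have variances $N$ and $t$. Let $p$ be its density and put $N'=N-2n$.

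*(i) Splitting off the eigenvectors.* Write $H=VxV^\dagger+H'$, where $H'$ acts on $V^\perp$. By Weyl's integration formula, the density of $(x,V)$ with respect to $dx$ and Haar probability measure is

$$
\prod_{j=1}^n\frac{\pi^{N-j}}{(N-j)!}\;\operatorname{Van}(x)^2\int dH'\,p(VxV^\dagger+H')\prod_{a=1}^{2n}\det(z_a-H').
$$

This depends on $V$ only through $\rho$. Under Haar measure, $\rho$ has density $C_N(\det\Omega)^{(N'-1)/2}$ [15]. Laplace's method at $\rho=0$ gives $C_N\sim2^{-n}(N/\pi)^{n(n+1)/2}$.

We may take $V$ to be supported on the first $2n$ coordinates. Write

$$
H=\begin{pmatrix}H_0&h^\dagger\\ h&H_1\end{pmatrix},\qquad H_0V=Vx,\quad hV=0 .
$$

The columns of $V'=\bar V-V\bar\rho$ span the complement of $V$ in $\mathbb C^{2n}$, and $V'^\dagger V'=\Omega$. Put $Y=V^T(H_0-\bar H_0)\bar V$. Using $H_0V=Vx$, we find

$$
L_a:=V'^\dagger(z_a-H_0)V'=z_a\Omega-x+\rho x\bar\rho-Y,\qquad
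(V,\bar V)^\dagger(H_0-\bar H_0)(V,\bar V)=\mathcal Y .
$$

Thus $Y$ parametrizes the free part of $H_0$, with Jacobian $(\det\Omega)^{-n}$. Moreover $4\|\operatorname{Im}H_0\|_{\rm HS}^2=\operatorname{Tr}(\mathcal G^{-1}\mathcal Y)^2$, where real and imaginary parts are taken entrywise.

For each row $h_i$ of $h$, the Gaussian vector $h_iV$ has density at zero equal to

$$
[\pi(N+t)]^{-n}\det(1-\tau^2\rho\bar\rho)^{-1/2},\qquad\tau=\frac{N-t}{N+t}.
$$

The condition $h_iV=0$ makes $\operatorname{Re}h_i$ a fixed linear function of $\operatorname{Im}h_i$. The conditional covariance of $\operatorname{Im}h_i$ is therefore at most $t\cdot1$, and it tends to $t\cdot1$ for fixed $\rho$. The rows of $B=hV'=2i(\operatorname{Im}h)\bar V$ are conditionally independent, and

$$
\mathbb E\,\bar B_{i\mu}B_{i\nu}\to4t\,\delta_{\mu\nu},\qquad \mathbb E\,B_{i\mu}B_{i\nu}\to-4t\,\bar\rho_{\mu\nu}. \tag{6}
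$$

Evaluating each determinant in the basis that contains $V'$ gives a factor $(\det\Omega)^{-1}$. Altogether,

$$
R_n^N=\frac{k_N\operatorname{Van}(x)^2\,(\det\Omega)^{-3n-1/2}}{\det[1+(1-\tau^2)(\Omega^{-1}-1)]^{N'/2}}
\int dY\,e^{-\operatorname{Tr}(\operatorname{Re}H_0)^2/4N-\operatorname{Tr}(\mathcal G^{-1}\mathcal Y)^2/16t}\,\mathcal F_N, \tag{7}
$$

where

$$
\mathcal F_N=\mathbb E\prod_{a=1}^{2n}\det\begin{pmatrix}L_a&-B^\dagger\\-B&z_a-H_1\end{pmatrix},
$$

$$
k_N=C_N\,[\pi(N+t)]^{-nN'}(4\pi N)^{-n}\big(2\pi\sqrt{Nt}\big)^{-n(2n-1)}\prod_{j=1}^n\frac{\pi^{N-j}}{(N-j)!}.
$$

*(ii) Duality.* For Grassmann vectors write $\underline\chi=(\chi;\bar\chi)$ and $\tilde\chi=(\bar\chi,-\chi)$, so that $\operatorname{pf}\mathcal A=\int\exp(\frac12\tilde\chi\mathcal A\underline\chi)$. Represent the $a$-th determinant by variables $\xi_{\mu a}$ ($\mu\le n$) and $\chi_{ia}$ ($i\le N'$). The entries of $H_1$ have covariance $(N+t)\delta_{il}\delta_{jk}+(N-t)\delta_{ik}\delta_{jl}$. Averaging over them gives

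$$
\exp\Big[-\frac{N+t}2\sum_{a,b}(\bar\chi_a\!\cdot\!\chi_b)(\bar\chi_b\!\cdot\!\chi_a)-(N-t)\sum_{a<b}(\bar\chi_a\!\cdot\!\bar\chi_b)(\chi_a\!\cdot\!\chi_b)\Big]
=\mathbb E_Q\exp\Big[-\frac{iN}2\sum_i\tilde\chi_iQ\underline\chi_i\Big]. \tag{8}
$$

Here $Q$ is unconstrained and Gaussian, with $\mathbb E|q_{ab}|^2=(N+t)/N^2$ and $\mathbb E|w_{ab}|^2=(N-t)/N^2$ for $a\ne b$ in the case of $w$.

The rows now decouple. Put $\theta_a=\sum_\mu B_{i\mu}\xi_{\mu a}$ and $\bar\theta_a=\sum_\mu\bar B_{i\mu}\bar\xi_{\mu a}$. Each row contributes $(-iN)^{2n}f$, where

$$
f=\mathbb E_B\,\operatorname{pf}(Q_N)\exp\Big[-\frac i{2N}\tilde\theta Q_N^{-1}\underline\theta\Big],\qquad Q_N=Q+\frac iN(z\oplus z).
$$

This is a polynomial in $Q$ and $1/N$. In the $\ell^1$ norm on Grassmann coefficients,

$$
\|f-\operatorname{pf}Q\|\le C(1+\|Q\|)^{2n}/N, \tag{9}
$$

uniformly in $\rho$ and in bounded $x$.

*(iii) The limit.* The density of $Q$ is the normalized symplectic Gaussian density $\propto e^{-N\operatorname{Tr}Q^2/4}$ times a correction. The correction is bounded by $Ce^{C\operatorname{Tr}Q^2}$ and tends to $\exp[\frac t2(\operatorname{Tr}q^2-\operatorname{Tr}ww^\dagger)]$.

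Let $s_1,\dots,s_{2n}$ be the doubly degenerate eigenvalues of $Q$. Then $\operatorname{pf}Q=\prod s_a$, and the Jacobian is $\operatorname{Van}(s)^4$. Since $|s|e^{-s^2/2}$ is maximal at $\pm1$, (9) makes everything outside a neighbourhood of the points $s_a=\pm1$ exponentially negligible. A point with $n+j$ positive entries is suppressed by $N^{-2j^2}$ through the Jacobian. Only the orbit in (4) survives.

On that orbit $Q^{-1}=Q$, the sign $(\operatorname{pf}Q)^{N'}$ cancels $(-i)^{2nN'}$, and the correction tends to $e^{nt-t\operatorname{Tr}ww^\dagger}$. Also,

$$
(f/\operatorname{pf}Q)^{N'}\to\exp\Big[i\operatorname{Tr}zq-\frac i2\lim_N\mathbb E_B\,\tilde\theta Q\underline\theta\Big].
$$

By (6), the last term and $\sum_a\bar\xi_aL_a\xi_a$ add up to $\frac12\tilde\xi\mathcal M\underline\xi$. The $\xi$ integral therefore gives $\operatorname{pf}\mathcal M$.

Mehta's integral [16] is $Z_m=\int\operatorname{Van}(s)^4e^{-\sum s_a^2/2}ds=(2\pi)^{m/2}\prod_{j\le m}[(2j)!/2]$. In terms of it, the Laplace weight of the orbit is

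$$
\binom{2n}n\,2^{4n^2}e^{-nN}\,\frac{(2N)^{n-2n^2}Z_n^2}{N^{n-4n^2}Z_{2n}}=2^{2n^2+n}N^{2n^2}e^{-nN}J_n .
$$

Hence

$$
\mathcal F_N=N^{2nN'+2n^2}e^{-nN+nt}\,2^{2n^2+n}J_n\,\big(\langle\operatorname{pf}\mathcal M\rangle+o(1)\big).
$$

By Stirling's formula, $k_N$ times this prefactor tends to $c_n$. Since $(1-\tau^2)N'/2\to2t$, the remaining factors in (7) tend to those in (5).

For domination, (9) gives $|k_N\mathcal F_N|\le C(1+\|Y\|)^{2n^2}$. Since $\mathcal G\le2$, we have $\operatorname{Tr}(\mathcal G^{-1}\mathcal Y)^2\ge\frac12\operatorname{Tr}Y^2$. Finally, Bernoulli's inequality shows that for large $N$ the denominator in (7) is at least $c(\det\Omega)^{-3n-1}$. This justifies the limit under the $Y$ integral and proves the uniform bound. ∎

For $n=1$ the orbit is a four-sphere. The variable $s=(\operatorname{Tr}q^2/2)^{1/2}$ has density $3s^2$ on $[0,1]$, and $\operatorname{Tr}ww^\dagger=2(1-s^2)$. The variable $Y$ has variance $4t\Omega$, and $\operatorname{pf}\mathcal M=Y^2+16t^2[1-\Omega(1-s^2)]$. Thus

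$$
R_1=\frac{2t}{\pi^2\Omega^2}\,e^{-2t(1/\Omega-1)}\Big[\varphi+\Big(\frac1\Omega-\frac1{2t}\Big)(1-\varphi)\Big],\qquad\varphi=\int_0^1e^{-2t(1-s^2)}ds .
$$

Its integral over $\rho$ is the level density $1/\pi$. Substituting $\Omega=4/(r+1/r)^2$ recovers the distribution $P_\lambda(r)$ of [4,5].

For larger $n$, the only non-elementary function needed is

$$
D(y)=\int_0^1s\,e^{-2t(1-s^2)}\sin(sy)\,ds,
$$

which is expressible through error functions of complex argument.

**Theorem 2.** *For every $n$ and distinct $x_\mu$, $R_n$ is a product of three factors: an algebraic function of $\rho,\bar\rho,t$; the exponential of a rational function; and a polynomial in finitely many derivatives $D^{(k)}(x_\mu-x_\nu)$, with coefficients rational in $x,\rho,\bar\rho,t$. A finite recursion computes this expression.*

*Proof.* The $Y$ integral in (5) is Gaussian with a polynomial integrand. It therefore suffices to evaluate $\langle P\rangle$ for polynomials $P$.

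First let $z$ be diagonal with $2n$ distinct entries. Let $\mathcal C$ be the class of polynomials in the $D^{(k)}(z_a-z_b)$ whose coefficients are polynomial in $t$ and rational in $z$, with poles only at $z_a=z_b$. This class is closed under $\partial/\partial z_a$. We show that $\langle P\rangle\in\mathcal C$.

We begin with $P=1$. Realize $(1+Q)/2$ as the projection onto the columns of $\binom{X}{\bar XJ}$, where $X$ is a standard complex Gaussian $2n\times2n$ matrix and $J$ is the symplectic unit. Put $U=X^\dagger X$, $U^*=J^TU^TJ$ and $T=U+U^*$. Then $(1+q)/2=XT^{-1}X^\dagger$, so $q$ has the same spectrum as $T^{-1/2}(U-U^*)T^{-1/2}$.

The density of $U$ on $U>0$ is proportional to $e^{-\operatorname{Tr}T/2}$. Given $T$, the last matrix is therefore uniform on the operator-norm unit ball of $i\,\mathfrak{usp}(2n)$. By Weyl's formula its eigenvalues $\pm s_j$ have density proportional to $\prod s_j^2\prod_{j<k}(s_j^2-s_k^2)^2$ on $[0,1]^n$.

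The law of $q$ is unitarily invariant, and $\operatorname{Tr}ww^\dagger=2\sum(1-s_j^2)$. The Harish-Chandra–Itzykson–Zuber formula leaves $\prod s_je^{-2t(1-s_j^2)}$ times $\det[e^{\pm iz_as_j}]/\operatorname{Van}(z)$. De Bruijn's formula [16] then gives

$$
\langle1\rangle=\text{const}\cdot\frac{\operatorname{Pf}[D(z_a-z_b)]}{\operatorname{Van}(z)}\in\mathcal C .
$$

The constant depends only on $n$, and is fixed by $\langle1\rangle=1$ at $t=0$, $z=0$.

Factors of $q$ can be removed one at a time. We have $\langle q_{aa}P\rangle=-i\partial_{z_a}\langle P\rangle$. Infinitesimal invariance of $dQ$ under $(q,w)\mapsto(uqu^\dagger,uwu^T)$, with $u$ unitary, gives $(z_a-z_c)\langle q_{ac}P\rangle=\langle P'\rangle$. Here $P'$ has the same degrees as $P$ in $q$ and in $(w,\bar w)$.

It remains to treat monomials in $(w,\bar w)$, by induction on their degree $d>0$. By invariance under diagonal $u$, such a monomial averages to zero unless it has the form $\pm w_{ae}\bar w_{be}f$.

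Now allow $z$ to be any matrix, and put $T_r=\langle w(z^T)^rw^\dagger f\rangle$. Write $\equiv$ for equality up to averages of polynomials of degree less than $d$ in $(w,\bar w)$, with coefficients polynomial in $z$ and $t$. Differentiation in $z$ preserves this relation. Since $ww^\dagger=1-q^2$, we have $T_0\equiv0$.

For symmetric $\beta$, the complexified symplectic algebra contains the generator

$$
\delta q=-w\beta,\qquad\delta w=0,\qquad\delta w^\dagger=\beta q-q^T\beta .
$$

It changes the exponent in (4) by $-\operatorname{Tr}(iz+2tq)w\beta$. The matrix $qw$ is symmetric because $Q^2=1$. Hence, for any polynomial $f_1$ in $(w,\bar w)$ of degree $d-1$,

$$
\langle(wz^T-zw+4it\,qw)f_1\rangle\equiv0 .
$$

Apply this with the entries of $(z^T)^rw^\dagger f$, and replace $iq_{ac}$ by $\partial/\partial z_{ca}$. The result is

$$
T_{r+1}\equiv zT_r-4t\Big(\nabla T_r+\sum_{j<r}z^jT_{r-1-j}\Big),\qquad(\nabla T)_{ab}=\sum_c\frac{\partial T_{cb}}{\partial z_{ca}}.
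$$

So $T_r\equiv0$ for every $r$. For diagonal $z$, the induction hypothesis gives $\sum_ez_e^r\langle w_{ae}\bar w_{be}f\rangle\in\mathcal C$. Inverting the Vandermonde matrix completes the induction.

Finally, set $z=x\oplus(x+\epsilon)$ and take the coefficient of $\epsilon^0$. This is legitimate because (4) is entire in $z$. ∎

We turn to the widths and heights. The correlation measures of levels and amplitudes are

$$
\mathcal P_n(dx,d\gamma)=dx\int d\rho\,R_n(x,\rho)\,P(d\gamma|\rho), \tag{10}
$$

and (1) maps them to those of the positions, widths and heights. If a lead has correlation eigenvalues $m_c$, then (3) gives its $n$ widths the Laplace transform

$$
\mathbb E\Big[e^{-\sum_\mu s_\mu\Gamma_\mu}\,\Big|\,\rho\Big]=\prod_c\det\big[1+m_c(s\oplus s)\mathcal G\big]^{-1/2},\qquad s=\operatorname{diag}(s_\mu).
$$

When $M$ has no entries between the two leads, they are independent given $\rho$. The total widths of two resonances at given positions have the positive covariance

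$$
\operatorname{Cov}(\Gamma_1,\Gamma_2\,|\,x_1,x_2)=\operatorname{Tr}M^2\;\frac{\int|\rho_{12}|^2R_2\,d\rho}{\int R_2\,d\rho}.
$$

The marginals $\int R_n\,d\rho$ are the Mehta–Pandey correlation functions, which are Pfaffians with a bounded kernel [9]. By Hadamard's inequality they are at most $(Cn)^{n/2}$. The method of moments and Theorem 1 then show that, in the Gaussian ensemble at $E=0$, the marked point process

$$
\Xi_N=\sum_\mu\delta_{(x_\mu,\;\gamma_\mu\gamma_\mu^\dagger)},\qquad\gamma_\mu=(\gamma_{c\mu})_c,
$$

converges in law on bounded energy windows. Its limit $\Xi$ is determined by (10) and has no multiple levels. It is translation invariant, because (5) is unchanged by $x\mapsto x+\text{const}$. The same bound justifies inclusion–exclusion, so the measure for $n$ *consecutive* peaks at $x_1<\dots<x_n$ is

$$
\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{x'\in[x_1,x_n]^k,\ \gamma'}\mathcal P_{n+k}(dx\,dx',\,d\gamma\,d\gamma'). \tag{11}
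$$

We next show that these statistics depend neither on the Gaussian assumption nor on the choice $E=0$.

**Theorem 3.** *In (2), let $\sqrt NS_{ij}$ and $\sqrt NA_{ij}$ ($i<j$), and $\sqrt NS_{ii}$, have three fixed centred laws with all moments finite. Let the first two have unit variance and the third positive variance. Let the $\phi_c$ be fixed real vectors supported on the first $p$ sites, with $p$ fixed. Then, for every $E\in(-2,2)$ and $\lambda>0$, $\Xi_N$ converges in law to $\Xi$. In particular, the positions, widths and heights of the first $n$ peaks above $E$ have a joint limit law that depends only on $\lambda$, $M$ and the assignment of channels to leads. In the Gaussian ensemble the channel vectors may be arbitrary real vectors with fixed $M$.*

The proof uses two published results. Put $\zeta=E+z/N\sigma$, where $z$ is now a scalar in a compact subset of the upper half-plane, and let $G=(H-\zeta)^{-1}$.

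**(A)** Suppose a Hermitian matrix has independent centred entries, a common off-diagonal variance $N^{-1}(1+O(1/N))$, and bounded moments after multiplication by $\sqrt N$. Then $\max|G_{ij}|\le N^\epsilon$ with probability at least $1-N^{-\ell}$, for any $\epsilon,\ell>0$ and large $N$. This is the local semicircle law, continued to the scale $1/N$ by monotonicity [17].

**(B)** The rescaled eigenvalues $y_j$ of the real symmetric matrix $S$ near $E$ converge to the GOE bulk point process of density $1/\pi$ [18].

Both results also apply after $p$ rows and columns are deleted. The normalization in [18] differs from ours by a factor $1+O(1/N)$, which only translates a translation-invariant limit.

We follow the spectrum through random Herglotz functions, as in [19]. Take infinite independent arrays $W$ and $v$. Here $W$ is $i\sqrt t$ times a standard Gaussian antisymmetric array, and $v$ is standard real Gaussian with $p$ columns. For a finite real diagonal matrix $y$ indexed by a subset of $\mathbb Z$, restrict $W$ and $v$ to that subset and define

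$$
m_1(z)=\operatorname{Tr}(y+W-z)^{-1},\qquad k(z)=v^T(y+W-z)^{-1}v .
$$

Put $u_j=1/(y_j-i)$, with $u_j=0$ for absent indices, and $b=\sum_ju_j$.

**Lemma.** *Along any deterministic sequence for which $u$ converges in $\ell^2$ and $b$ converges, $(m_1,k)$ converges in probability, locally uniformly on the upper half-plane. The law of the limit depends only on the limit of $(u,b)$. Adding a real number $\kappa$ to the limit of $b$ replaces this law by that of $(m_1(z+t\kappa)+\kappa,\;k(z+t\kappa)+\kappa\cdot1)$.*

*Proof.* The functions

$$
F(z)=\det[1+u(W+i-z)]=\frac{\det(y+W-z)}{\det(y-i)},\qquad F_{cd}=F\,k_{cd}
$$

are polynomials in $z$. For two sequences $u,u'$, consider $\mathbb E\,F_u\overline{F_{u'}}$ and its analogue for $F_{cd}$. Represent the determinants by Grassmann integrals, with Grassmann sources for $F_{cd}$, so that $u_j$ multiplies $\bar\chi_j$.

Decouple the average over $W$ as in (8), with $N\pm t$ replaced by $\pm t$; the coupling to $w$ is then real. This introduces a Gaussian vector $Q$ of fixed dimension and fixed law. After averaging over $v$, the sites factorize. The second moment is thus a source coefficient of

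$$
\mathbb E_Q\prod_jf_j,\qquad f_j=1+u_jA_1+\bar u'_jA_2+u_j\bar u_j'A_3 .
$$

The $A_i$ are even elements of the source algebra and do not depend on $j$. They have degrees at most $1,1,2$ in $Q$. Now write

$$
\prod_jf_j=e^{bA_1+\bar b'A_2}\prod_jf_j\,e^{-u_jA_1-\bar u'_jA_2}.
$$

With $r_j=C(1+|Q|)(|u_j|+|u'_j|)$, each factor on the right is $1+O(r_j^2e^{r_j})$ and has norm at most $e^{C\min(r_j,r_j^2)}$. Along $\ell^2$-convergent sequences, $\sum_j\min(r_j,r_j^2)\le\delta|Q|^2+C_\delta$ for every $\delta>0$.

By dominated convergence the mixed second moments converge. Hence $F$ and $F_{cd}$ are Cauchy in $L^2$, with bounds locally uniform in $z$. They converge in probability to entire functions. Interleaving two sequences shows that the limits depend only on the limit of $(u,b)$ and on the arrays.

We must check that the limit $F$ is not identically zero. In the expansion of $\mathbb EF$ only fixed points and transpositions survive. So $\mathbb EF(z)=\mathbb Ef_0(z-i\sqrt t\,q)$, where $q$ is a standard Gaussian and

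$$
f_0(z)=e^{b(i-z)}\prod_j[1+u_j(i-z)]\,e^{-u_j(i-z)} .
$$

This entire function satisfies $f_0(i)=1$ and $|f_0(z)|\le C_\delta e^{\delta|z|^2}$. For an independent copy $q'$ of $q$, the mean value property gives $\mathbb EF(i+\sqrt t\,q')=f_0(i)=1$. Hence $\mathbb EF(z_0)\neq0$ for some $z_0$.

The limit $F(z_0)$ is a polynomial of degree at most two in each independent entry of $W$, the others being fixed. The event $F(z_0)=0$ is therefore almost surely unchanged when one entry is resampled. By the zero–one law it has probability zero. By Hurwitz's theorem $F$ has only real zeros, so $m_1=-F'/F$ and $k_{cd}=F_{cd}/F$ converge.

For the last assertion, append to a finite $y$ a further $\ell$ entries equal to $\ell/\kappa$. This changes $u$ by $O(\ell^{-1/2})$ in $\ell^2$, and $b$ by $\kappa+o(1)$. The new block of $W$ has norm $O(\sqrt\ell)$ in probability, so the resolvent of the new block is $(\kappa/\ell)(1+o(1))$.

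By the Schur complement formula and the law of large numbers, the old block acquires the term $-t\kappa\cdot1$ as $\ell\to\infty$. The new block adds $\kappa$ to $m_1$ and $\kappa\cdot1$ to $k$, and the cross terms vanish. Let $\ell$ grow fast enough along the given sequence and apply the first assertion. ∎

*Proof of Theorem 3.* By linearity we may take the channels to be the first $p$ coordinate vectors. We study

$$
m(z)=\frac{\operatorname{Tr}G}{N\sigma}=\sum_\mu\frac1{x_\mu-z},\qquad
K(z)=\frac{(G_{cd})_{c,d\le p}}\sigma=\sum_\mu\frac{\gamma_\mu\gamma_\mu^\dagger}{x_\mu-z}.
$$

*(i) Convergence of $(u,b)$.* Let $y$ be the rescaled spectrum of $S$, or of its minor without the first $p$ sites. Label it increasingly with $y_0<0\le y_1$. Put $m_y(z)=\sum_j(y_j-z)^{-1}$ and $\kappa=-E/2\sigma$. We claim that, for large $\eta$,

$$
\limsup_{N\to\infty}\mathbb E\,|m_y(i\eta)-\kappa-i|^2\le C/\eta . \tag{12}
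$$

Let $G_S$ be the corresponding resolvent at $\zeta=E+i\eta/N\sigma$. Put $s=N^{-1}\operatorname{Tr}G_S=\sigma m_y(i\eta)$ and $P=1+\zeta s+s^2$. Up to $O(1/N)$ we have $1+\zeta s=N^{-1}\operatorname{Tr}SG_S$. Multiply by $\bar P$ and integrate by parts to second order in each entry of $S$, as in [20]. By (A), the remainder is $O(N^{-1/2+\epsilon})$, so

$$
\mathbb E|P|^2=-\mathbb E\Big[\frac{\operatorname{Tr}G_S^2}{N^2}\,\bar P+\frac{2\operatorname{Tr}G_S\bar G_S^2}{N^3}\,(\bar\zeta+2\bar s)\Big]+o(1).
$$

The two normalized traces are bounded by $\operatorname{Im}s/\eta$ and $\operatorname{Im}s/\eta^2$. Also $|s|^2\le C(1+|P|)$. Thus $\mathbb E|P|^2\le(C/\eta)(1+\mathbb E|P|^2)+o(1)$. The roots of $P$, as a polynomial in $s$, tend to $\sigma(\kappa\pm i)$, and $\operatorname{Im}s>0$. This proves (12).

Next, $\sum_{|y_j|>\eta}|u_j|^2\le2\operatorname{Im}m_y(i\eta)/\eta$. Together with (B) and (12), this shows that $u$ converges in law in $\ell^2$, to a limit $u^\infty$ that is the same for all ensembles and all $E$. The difference

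$$
b-m_y(i\eta)=\Phi_\eta(u):=\sum_j\frac{i(1-\eta)u_j^2}{1+i(1-\eta)u_j}
$$

is $\ell^2$-continuous, since the denominators have modulus at least one for $\eta\ge1$. By (12), $\Phi_\eta(u^\infty)$ is Cauchy in probability as $\eta\to\infty$. Calling its limit $\Phi(u^\infty)$, we obtain

$$
(u,b)\to\big(u^\infty,\ \kappa+i+\Phi(u^\infty)\big)\quad\text{in law}.
$$

Skorokhod's representation and the Lemma now give a limit law for $(m_1,k)$ that depends only on $t$ and $\kappa$. Changing $\kappa$ merely translates the spectral measures of this limit.

*(ii) The Gaussian ensemble.* In the eigenbasis of $S$, the matrix $N\sigma(H-E)$ equals $y+W$. The $p$ channel vectors form an independent Haar frame, which we may write as $v(v^Tv)^{-1/2}$. Since $v^Tv/N\to1$, the pair $(m,K)$ has the same limit as $(m_1,k)$.

At $E=0$, the spectral measures of this limit are those of $\Xi$. By (i) and the translation invariance of $\Xi$, the same is true at every $E$.

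*(iii) General entries.* Use the Green function comparison method [21] to replace by Gaussians, one at a time, all entries of $A$ and the off-diagonal entries of $S$ in the first $p$ rows and columns. By (A) and the resolvent expansion, the first three derivatives of $m$ and $K$ in any entry are $O(N^\epsilon)$ throughout each replacement. The exceptional events are negligible because $\|G\|\le CN$.

Two moments match at each replacement. The expectation of a smooth compactly supported function of finitely many values of $(m,K)$ therefore changes in total by

$$
O\big(N^{2}N^{-3+\epsilon}+N\,N^{-3/2+\epsilon}\big)=o(1).
$$

Now take the Schur complement with respect to the first $p$ sites. The $p\times p$ corner of $H$ tends to zero. By (A), the imaginary parts of the couplings to these sites contribute $O(N^{-1/2+\epsilon})$. The real parts are independent Gaussians, and they remain so in the real eigenbasis of the minor of $S$. With $(m_1,k)$ built from that minor,

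$$
\sigma K=-\Sigma^{-1},\qquad m=m_1-\partial_z\log\det\Sigma,\qquad\Sigma(z)=E+\sigma k(z)+o(1), \tag{13}
$$

locally uniformly in probability.

By (i), the limit law of $(m_1,\Sigma)$ is the same as in the Gaussian ensemble. There $K$ is tight by (ii), so the limit of $\det\Sigma$ is almost surely not identically zero. By Hurwitz's theorem it has no zeros in the upper half-plane. Hence (13) gives $(m,K)$ the same limit as in the Gaussian ensemble.

Convergence of Herglotz functions implies joint vague convergence of their spectral measures, here $\sum_\mu\delta_{x_\mu}$ and $\sum_\mu\gamma_\mu\gamma_\mu^\dagger\delta_{x_\mu}$. Since $\Xi$ has no multiple levels, each level converges together with its mark. Widths and heights are continuous functions of the marks, with $g_\mu=0$ when both widths vanish. The last statement of the theorem follows from orthogonal invariance. ∎

In conclusion, (3), (5) and (10) give the large-$N$ joint distribution of any fixed number of resonances and conductance peaks for every $\lambda>0$, and (11) gives it for consecutive peaks. The case $n=1$ is the single-peak result of [5]. The same distribution holds throughout the bulk for non-Gaussian matrices with finite moments and point contacts. Spatially extended channels in non-Gaussian ensembles, and deterministic billiards, are not covered by the proof.
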